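# Nonexistence and Undecidability of the Rényi Divergence Rate for Stationary Markov Switching Models at Orders Above One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the Rényi divergence rate between two Gaussian Markov switching autoregressions exists. For every compact interval of orders above one, we construct a stationary pair on $\mathbf R^7$ whose divergence is $O(n)$ but has no rate at any of these orders. The parameters are rational, the regimes are independent and individually stable, both processes are uniformly ergodic, and the one-step likelihood ratio is bounded above. For such pairs on $\mathbf R^{16}$, at any fixed order above one, it is undecidable whether the rate exists, and no algorithm approximates the upper or lower rate within a constant factor.

We also show that the failure is tied to the initial distribution and to orders above one. Below order one, the rate exists for every pair of models and all positive initial distributions. Above order one, it exists conditionally on almost every initial observation, provided that the first regime chain is irreducible and the initial regime probabilities are positive. Neither statement needs a stability assumption.

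*Key words and phrases.* Hidden Markov model, large deviations, Markov switching models, matrix mortality, Rényi divergence.

## I. Introduction

The Rényi divergence rate measures how fast two models for a time series become distinguishable. We ask when it exists for a basic example of a general hidden Markov model (HMM), the Markov switching autoregression, cf. Hamilton (1989). Here an unobserved finite Markov chain $\{X_n\}$, the regime, selects the coefficients used at each time. In the first-order case,
$$Y_n=\mu_{X_n}+A_{X_n}Y_{n-1}+\Sigma_{X_n}^{1/2}\varepsilon_n, \tag{1.1}$$
with independent standard Gaussian vectors $\varepsilon_n$. Given two such models, let $D^n_\alpha$ be the Rényi divergence of order $\alpha$ between the two laws of $(Y_0,\dots,Y_n)$. The rate is the limit of $D^n_\alpha/n$.

For finite Markov chains the rate is given by a Perron root, cf. Rached et al. (2001). For stationary processes on a finite alphabet, Cuneo et al. (2019) prove that it exists under a decoupling condition, and Wu et al. (2022) obtain the Rényi entropy rate under exponential forgetting. Fuh et al. (2021) treat general HMMs, including (1.1). Under their conditions C1–C4 they express the rate through the largest eigenvalue of a Markovian operator, for $\alpha<1$ and, with positivity, for $\alpha>1$. They also propose a numerical approximation for two regimes. Conditions C1–C3 concern ergodicity and moments, while C4 is a drift and integrability hypothesis on a tilted chain that carries the filter. It is natural to ask how much of this is needed, and whether the rate can be computed in general.

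The closest negative results come from large deviation theory. Baxter et al. (1991), Bryc and Smolenski (1993) and Bryc and Dembo (1996) give recurrent Markov chains for which the large deviation principle fails. The last paper has Doeblin chains for which its validity depends on the initial distribution. We borrow the idea that rare initial states can govern an exponential moment. On a countable state space, however, one may prescribe infinitely many transition probabilities, whereas (1.1) has finitely many parameters and linear Gaussian dynamics. On the algorithmic side, Kiefer (2018) shows that comparing the total variation distance of two finite HMMs with a threshold is undecidable, although the distance can be approximated. Tsitsiklis and Blondel (1997) use matrix mortality to rule out the approximation of Lyapunov exponents, and we reduce from the same problem.

There are three results. First, Theorem 3.1 shows that for Gaussian switching models no ergodicity, stability or positivity of transitions is needed when $\alpha<1$. When $\alpha>1$ and the first regime chain is irreducible, the rate exists conditionally on almost every initial observation. Both statements assume positive initial regime probabilities. Second, Theorem 3.4 shows that for $\alpha>1$ the rate between the *stationary* processes can fail to exist. This happens with rational parameters, positive transitions, stable regimes, uniform ergodicity, any prescribed number of moments, and a one-step likelihood ratio bounded above. Third, Theorem 5.1 shows that within this class the existence of the rate is undecidable, and that the upper and lower rates cannot be approximated.

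Section II sets up the models and the associated kernel. Section III proves the existence theorem and states the nonexistence theorem. Section IV constructs the examples, Section V treats computation, and Section VI lists what remains open.

## II. Markov Switching Models

### A. Models and divergences

**Definition 2.1.** A *Gaussian Markov switching model* of order $h$ on $\mathbf R^d$ is the recursion (1.1) with $Y_{n-1}$ replaced by $\bar Y_{n-1}=(Y_{n-1},\dots,Y_{n-h})$. The regime set is finite and each $\Sigma_j$ is positive definite. The noise is independent of the regimes and of $\bar Y_0$. Given $X_0$, the later regimes are independent of $\bar Y_0$.

Let $P$ and $Q$ be two such models with the same $d$ and $h$. Their regime sets may differ. Throughout, $\alpha\in(0,1)\cup(1,\infty)$ and $\beta=\alpha-1$. The Rényi divergence of two densities is $D_\alpha(f\|g)=\beta^{-1}\log\int f^\alpha g^{-\beta}$.

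We use three standard facts, cf. van Erven and Harremoës (2014). The divergence is nonnegative. It does not increase when the same measurable map is applied to both laws (data processing). It is lower semicontinuous in the pair of laws for total variation. For $\alpha>1$, data processing gives, for every event $\mathcal A$,
$$D_\alpha(P\|Q)\ge\frac{\alpha}{\beta}\log P(\mathcal A)-\log Q(\mathcal A). \tag{2.1}$$

A *state* is a triple $s=(y,\nu,\nu')$, where $y\in\mathbf R^{hd}$ and $\nu,\nu'$ are probability vectors on the two regime sets. Let $p_s$ be the density of $Y_{1:n}=(Y_1,\dots,Y_n)$ under $P$ when $\bar Y_0=y$ and $X_0\sim\nu$. Define $q_s$ in the same way from $Q$ and $\nu'$. Put
$$Z_n(s)=\int p_s^\alpha q_s^{-\beta}\,dy_{1:n},\qquad D^n_\alpha(s)=\beta^{-1}\log Z_n(s),$$
with $Z_0=1$.

An initial distribution is *positive* if $(X_0,\bar Y_0)$ has an everywhere positive density. A stationary model with an irreducible regime chain has this property. For positive initial distributions, let $\pi_P,\pi_Q$ be the densities of $\bar Y_0$, and let $s(y)$ consist of $y$ and the two conditional laws of $X_0$. The divergence $D^n_\alpha(P\|Q)$ between the laws of $(\bar Y_0,Y_{1:n})$ satisfies
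$$e^{\beta D^n_\alpha(P\|Q)}=\int\pi_P(y)^\alpha\pi_Q(y)^{-\beta}Z_n(s(y))\,dy. \tag{2.2}$$
We write $\underline D_\alpha$ and $\overline D_\alpha$ for the lower and upper limits of $D^n_\alpha(P\|Q)/n$.

### B. The nonnegative kernel

An observation $y_1$ updates a state by shifting $y$ and applying Bayes' rule to $\nu$ and $\nu'$. Let $K(s,\cdot)$ be the image of the measure $p_s(y_1)^\alpha q_s(y_1)^{-\beta}dy_1$ under this update. The chain rule gives $Z_n=K^n1$. Equivalently,
$$D^{n+1}_\alpha=\mathcal TD^n_\alpha,\qquad \mathcal Tf=\beta^{-1}\log Ke^{\beta f}.$$
For either sign of $\beta$, the operator $\mathcal T$ is monotone and commutes with the addition of constants. Hence $\inf_sD^n_\alpha(s)$ is superadditive in $n$, and
$$D^*_\alpha=\lim_{n\to\infty}\frac1n\inf_sD^n_\alpha(s)$$
exists in $[0,\infty]$. By (2.2), for all positive initial distributions,
$$\underline D_\alpha\ge D^*_\alpha. \tag{2.3}$$

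Our examples will satisfy the following condition, where $r\ge2$ is any prescribed integer.

**Condition S.**

S1. Both models have order one, identity noise covariances and rational parameters. Their regimes are independent and identically distributed with positive probabilities, so both transition matrices are positive.

S2. Every matrix $A_j$ has spectral radius less than one.

S3. Under each model, $\{Y_n\}$ is a stationary, uniformly ergodic Markov chain with $\mathbb E|Y_0|^r<\infty$.

S4. The ratio $p(y'\mid y)/q(y'\mid y)$ of the transition densities is bounded above.

## III. Rényi Divergence

### A. Convergence without stability assumptions

**Theorem 3.1.** *Let $P$ and $Q$ be Gaussian Markov switching models.*

*(i) If $0<\alpha<1$, then $D^n_\alpha(y,\nu,\nu')/n\to D^*_\alpha$ for every $y$ and all positive $\nu,\nu'$. Also $D^n_\alpha(P\|Q)/n\to D^*_\alpha$ for all positive initial distributions.*

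*(ii) If $\alpha>1$ and the regime chain of $P$ is irreducible, then $D^n_\alpha(y,\nu,\nu')/n\to D^*_\alpha\in[0,\infty]$ for Lebesgue almost every $y$ and all positive $\nu,\nu'$.*

The state space is not compact. The first lemma makes up for this: a sequence of states, even one escaping to infinity, is asymptotically at least as informative as some fixed state.

**Lemma 3.2.** *Every sequence of states has a subsequence $(s_l)$ for which there is a state $s$ with*
$$D^n_\alpha(s)\le\liminf_{l\to\infty}D^n_\alpha(s_l)\quad\text{for all }n.$$

*Proof.* Write $s_l=(y_l,\nu_l,\nu'_l)$. We may assume $\nu_l\to\nu$ and $\nu'_l\to\nu'$. Given $\bar Y_0=y$ and a regime word $\omega$ of length $n$ in either model,
$$Y_{1:n}=S_\omega y+\xi_\omega,$$
where $S_\omega$ is a matrix and $\xi_\omega$ is a nondegenerate Gaussian vector whose law does not depend on $y$.

Let $\mathcal L$ be the countable set of rows of the matrices $S_\omega-S_{\omega'}$, over all pairs of words of equal length from either model. After a diagonal extraction, $\langle a,y_l\rangle$ converges in $[-\infty,\infty]$ for each $a\in\mathcal L$. Let $U$ be the span of those $a$ whose limit is finite. Write $y_l=y'_l+b_l$ with $y'_l\in U$ and $b_l\perp U$. Then $y'_l$ converges to some $y$. Moreover, for each pair $\omega,\omega'$, the vector $(S_\omega-S_{\omega'})b_l$ either vanishes for all $l$ or tends to infinity. Set $s=(y,\nu,\nu')$.

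Fix $n$, and subtract from $Y_{1:n}$ the nearest point of the finite set $\{S_\omega b_l\}$, breaking ties in a fixed order. This is the same map for both models. The distances between distinct points of the set tend to infinity. So, given the word $\omega$ and the start $y_l$, the result equals $S_\omega y'_l+\xi_\omega$ with probability tending to one. The law of this vector converges in total variation to that of $S_\omega y+\xi_\omega$. Averaging over $\omega$, the images of $p_{s_l}$ and $q_{s_l}$ converge in total variation to $p_s$ and $q_s$. Data processing and lower semicontinuity finish the proof. ∎

The second lemma is an analogue for $\mathcal T$ of the lemma of Peres (1988), which gives a point at which all Birkhoff averages lie on one side of the mean.

**Lemma 3.3.** *If $D^*_\alpha<\infty$, there is a state $s_*$ with $D^n_\alpha(s_*)\le nD^*_\alpha$ for all $n$.*

*Proof.* Fix $\rho>D^*_\alpha$ and $N\ge1$. Suppose that for every $s$ there is $n\in[1,N]$ with $D^n_\alpha(s)>n\rho$. Put $f=\max_{0\le n\le N}(D^n_\alpha-n\rho)$. Then $0\le f\le D^N_\alpha$, and the maximum is never attained at $n=0$. Therefore
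$$\mathcal Tf\ge\rho+\max_{1\le n\le N+1}(D^n_\alpha-n\rho)\ge\rho+f.$$
It follows that $D^{N+t}_\alpha\ge\mathcal T^tf\ge t\rho$ everywhere, which contradicts $\rho>D^*_\alpha$.

So for each $N$ there is a state $s_N$ with $D^n_\alpha(s_N)\le n(D^*_\alpha+1/N)$ for all $n\le N$. Apply Lemma 3.2 to this sequence. ∎

*Proof of Theorem 3.1.* The lower bounds follow from the definition of $D^*_\alpha$ and (2.3). For the upper bounds we may assume $D^*_\alpha<\infty$ and use $s_*$.

(i) Let $s=(y,\nu,\nu')$ with $\nu,\nu'$ positive. For a fixed regime word, changing the initial observation only shifts the means in the first $h$ Gaussian factors, by bounded amounts. Hence, with $c$ independent of $n$,
$$p_s\ge e^{-c(1+|y_{1:h}|)}p_{s_*},\qquad q_s\ge e^{-c(1+|y_{1:h}|)}q_{s_*}.$$
By Hölder's inequality and Gaussian tails, the region $|y_{1:h}|>n^{2/3}$ contributes at most $e^{-c'n^{4/3}}$ to $Z_n(s_*)$ for large $n$, where $c'>0$. Since $Z_n(s_*)\ge e^{\beta nD^*_\alpha}$, we obtain $D^n_\alpha(s)\le nD^*_\alpha+O(n^{2/3})$.

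In particular, $e^{-\beta n(D^*_\alpha+\epsilon)}Z_n(s(y))\to\infty$ for every $y$ and $\epsilon>0$. Fatou's lemma in (2.2) gives the second assertion.

(ii) Let $i$ be a regime of $P$. Choose $t\ge h$ such that $X_t=i$ has positive probability from $s_*$, and let $f_i(y_{1:t})>0$ be the density of $Y_{1:t}$ on that event. Let $\bar\nu$ be uniform on the $N'$ regimes of $Q$. Every probability vector on these regimes is at most $N'\bar\nu$, so
$$e^{\beta(t+n)D^*_\alpha}\ge Z_{t+n}(s_*)\ge (N')^{-\beta}\int f_i^\alpha q_{s_*}^{-\beta}\,Z_n(\bar y_t,\delta_i,\bar\nu)\,dy_{1:t}.$$
Thus $\sum_n n^{-2}e^{-\beta nD^*_\alpha}Z_n(y,\delta_i,\bar\nu)$ is finite for almost every $y$, for each $i$. Finally, convexity gives $Z_n(y,\nu,\nu')\le(\min_j\nu'_j)^{-\beta}\max_iZ_n(y,\delta_i,\bar\nu)$. ∎

### B. Failure of convergence for stationary models

**Theorem 3.4.** *Let $r\ge2$ and $\Lambda>1$.*

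*(i) For every compact interval $\mathcal I\subset(1,\infty)$ there is a pair on $\mathbf R^7$ satisfying Condition S such that*
$$\underline D_\alpha+\Lambda\le\overline D_\alpha<\infty\quad\text{for all }\alpha\in\mathcal I.$$

*(ii) For every $\alpha>1$ there are such a pair and a number $b\ge1$ with $\underline D_\alpha\le b$ and $\Lambda b\le\overline D_\alpha<\infty$.*

The proof is given in Section IV.

**Remark 3.5.** The two regime sequences can be written as functions of one finite independent sequence. So the pairs also fit the format of Fuh et al. (2021), in which the transition matrix is common to both models. We do not claim that they satisfy C4. They show that positivity, stable regimes, mixing and moments cannot take its place.

**Remark 3.6.** Take $\mathcal I=[\alpha_0,\alpha_1]$ with $\alpha_0<\alpha_1$. Then the normalized log-likelihood ratio satisfies no large deviation principle under $P$. Indeed, it is exponentially tight, since $\overline D_{\alpha_1}<\infty$ and the inverse likelihood ratio has mean one. A large deviation principle and Varadhan's lemma, cf. Dembo and Zeitouni (1998, Theorem 4.3.1), would then give a rate at order $\alpha_0$.

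## IV. Examples

### A. The construction

An *instruction set* is a list $T_0,\dots,T_k$, $k\ge1$, of affine maps of $\mathbf Z^m$ with integer coefficients. We always take $T_0(\xi)=\xi+\mathbf e$, where $\mathbf e$ is the first basis vector. Let $\psi(L)$ be the least number of instructions whose composition sends $0$ to $L\mathbf e$, and let $\psi^*(L)=\max_{j\le L}\psi(j)$. Note that $\psi(L)\le L$. We build a pair whose divergence follows $\psi$.

Fix $\mathcal I$, $r$, $m$ and a rational $\gamma\ge1$, and let $\alpha\in\mathcal I$. Constants $C,C_0,C_1$ depend only on $\mathcal I,r,m,\gamma$. Constants $C_*$ and the symbols $O$ and $o$ may depend on $\alpha$ and on the whole pair of models.

The parameters are as follows.

- $\tau=2^{-r-5}$.
- $\sigma\in(0,\tau]$ is a rational constant, fixed in Proposition 4.3. Until then the constants $C$ do not depend on it.
- $\delta$ is an integer with $\gamma\delta$ an integer, and $\eta=e^{-\ell}\le\sigma$ is rational. Both $\delta$ and $\ell$ exceed a sufficiently large constant $C$.
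- $\mu$ is an integer, fixed in Lemma 4.1.

An observation is $y=(x,w,z)$, with $x\in\mathbf R^2$, $w=(u,v)\in\mathbf R^2\times\mathbf R^m$ and $z\in\mathbf R$. Thus $d=m+5$. Let $e_1,e_2$ be the basis of $\mathbf R^2$. Define nilpotent matrices by $N_ie_i=2e_{3-i}$ and $N_ie_{3-i}=0$. Used alternately, they double a vector at each step. That stable regimes can combine in this way is well known, cf. Francq and Zakoïan (2001).

Put $\hat N_i(u,v)=(N_iu,0)$. For $T(\xi)=W\xi+c$, put
$$\hat T(u,v)=(u,\;Wv+(u_1+u_2)c),\qquad\text{so that}\qquad\hat T(e_i,\xi)=(e_i,T(\xi)).$$
We call $\xi$ the *slope* of a multiple of $(e_i,\xi)$. Let $\lambda$ be the least integer greater than $\max(\delta,2)$ with $\|\hat T_j\|\le2^{\lambda-1}$ for all $j$. Note that $\|\hat T_0/8\|\le1/2$.

Every regime has identity noise covariance and a block diagonal matrix whose $z$-block is zero. Regime $R$ has intercept $\mu$ in the coordinate $z$, and there are no other intercepts. In the table, $i,i'\in\{1,2\}$ and $1\le j\le k$. A dash means that the regime does not belong to $P$.

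| Regime | $x$-block | $w$-block | Probability in $P$ | Probability in $Q$ |
|---|---|---|---|---|
| $R$ | $0$ | $0$ | remainder | $\eta^{\gamma\delta}$ |
| $H$ | $2^{-\delta}I$ | $0$ | $1/2$ | $\eta^{\gamma\delta}$ |
| $E_i$ | $0$ | $\hat N_i$ | $\sigma$ | $\sigma$ |
| $G_i$ | $N_i$ | $\hat T_0/8$ | $\eta$ | $\eta$ |
| $O$ | $0$ | $0$ | – | remainder |
| $F_{ii'}$ | $N_i$ | $\hat N_{i'}$ | – | $\tau$ |
| $J$ | $\frac34I$ | $\frac34I$ | – | $\eta$ |
| $M_j$ | $2^{-\lambda}I$ | $2^{-\lambda}\hat T_j$ | – | $\eta/k$ |

Conditions S1 and S2 hold by inspection. Regime $R$ has probability at least $1/4$ in $P$, and $O$ has probability at least $1/2$ in $Q$. So both chains satisfy Doeblin's condition, and we take their stationary versions. All matrices have norm at most $2$, and $\mathbb E\|A_{X_1}\|^r<1$ in both models. This gives S3.

Comparing probabilities regime by regime gives $p/q\le\eta^{-\gamma\delta}$, which is S4. The function $Z_n$ depends only on $(x,w)$, and
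$$Z_n(y)\le\eta^{-\beta\gamma\delta n}. \tag{4.1}$$

The idea is as follows. Regime $H$ is common under $P$ and very rare under $Q$, but it can be told from $O$ only while $x$ is large. An initial $x$ of size $2^{\delta n}$ is therefore worth $n$ steps of evidence. Under $P$, size $2^L$ is produced by $L$ steps of type $G$, which can leave the count $L$ in the slope of $w$. Model $Q$ can enlarge $x$ cheaply with $F$, but it needs $\psi(L)$ rare steps to reproduce that slope.

### B. The divergence from a given state

Let $\theta=\beta\gamma\ell/\log2$, so that $2^\theta=\eta^{-\beta\gamma}$. Define
$$V(y)=\max\{1,|x|/\sqrt\theta\}^\theta.$$
We write $\phi$ for the standard Gaussian density in any dimension.

**Lemma 4.1.** *The integer $\mu$ can be chosen, independently of $\alpha\in\mathcal I$, so that $D^*_\alpha\le C\ell$ and, uniformly in $y$,*
$$Z_n(y)\le V(y)\exp\{\beta nD^*_\alpha+O(\sqrt n)\}.$$

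*Proof.* Let $\phi_j(y')$ be the transition density from $y$ in regime $j$. The function $(a,b)\mapsto a^\alpha b^{-\beta}$ is subadditive, and it decreases in $b$. Pair $R$ with $\frac14\phi_O$, pair $H$ with $\frac14\phi_O+\eta^{\gamma\delta}\phi_H$, and pair each $E_i$ and $G_i$ with itself. This gives $K\le4^\beta\phi_R^\alpha\phi_O^{-\beta}+K'$, where
$$K'=\sum_i(\sigma\phi_{E_i}+\eta\phi_{G_i})+\min\{\eta^{-\beta\gamma\delta}\phi_H,\;4^\beta\phi_H^\alpha\phi_O^{-\beta}\}.$$
We use two Gaussian formulas, valid for every vector $a$:
$$\phi(y'-a)^\alpha\phi(y')^{-\beta}=e^{\alpha\beta|a|^2/2}\phi(y'-\alpha a),\qquad\int\phi(y'-a)V(y')\,dy'\le2e^\theta V(a). \tag{4.2}$$
The second holds because $\log V$ is $\sqrt\theta$-Lipschitz in $x\in\mathbf R^2$ and $\sqrt\theta\,t\le\theta+t^2/4$.

For $E_i$ and $G_i$ we have $V(A_jy)\le2^\theta V(y)$. If $|A_Hy|\ge\sqrt\theta$, we take the first term of the minimum and use $\eta^{-\beta\gamma\delta}V(A_Hy)=V(y)$. Otherwise we take the second and use
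$$e^{\alpha\beta|A_Hy|^2/2}V(\alpha A_Hy)\le e^{\alpha\beta\theta/2}\alpha^\theta.$$
Altogether, with $C_0$ independent of $\mu$,
$$K'V\le e^{\beta C_0\ell}V. \tag{4.3}$$

Let $\mu$ be the least positive integer with $\mu^2/2\ge(C_0+1)\ell$. By (4.2) and (4.3), $KV\le e^{C\ell}V$. Hence $D^*_\alpha\le C\ell$.

From any state, the event $z'>\mu$ has probability at least $1/8$ under $P$. Under $Q$ its probability is at most $\eta^{\gamma\delta}+e^{-\mu^2/2}\le2\eta^{C_0+1}$, since $\delta$ is large. By (2.1) and superadditivity, $D^*_\alpha\ge C_0\ell$ for large $\ell$. Therefore (4.3) gives $(K')^t1\le e^{\beta tD^*_\alpha}V$.

Now put $\zeta_n=\int\phi Z_n$. At the state $s_*$ of Lemma 3.3, the density of $K(s_*,\cdot)$ is at least $e^{-C_*(1+|y'|)}\phi(y')$. So
$$\int e^{-C_*(1+|y'|)}\phi(y')Z_n(y')\,dy'\le e^{\beta(n+1)D^*_\alpha}.$$
By (4.1), the region where $|y'|$ exceeds a large multiple of $\sqrt n$ contributes at most one to $\zeta_n$. Thus $\zeta_n\le\exp\{\beta nD^*_\alpha+O(\sqrt n)\}$.

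Since $Z_n$ does not depend on $z$, we have $Z_n\le C_*\zeta_{n-1}+K'Z_{n-1}$. Iterating,
$$Z_n\le(K')^n1+C_*\sum_{t=0}^{n-1}\zeta_{n-1-t}(K')^t1,$$
which proves the lemma. ∎

### C. The stationary laws and the upper bound

For integers $g,a\ge0$, let $\mathcal G(g,a)$ consist of the following $4(g+1)$ covariance matrices for $\tilde y=(x,w)$:
$$\Gamma=\tfrac43I+\big(2\cdot4^g\,e_ie_i^t\big)\oplus\big(2\cdot4^a\,ff^t\big),\qquad f=(e_{i'},j\mathbf e),$$
where $i,i'\in\{1,2\}$ and $0\le j\le g$. Put
$$\Phi_{g,a}(\tilde y)=\max_{\Gamma\in\mathcal G(g,a)}\exp(-\tilde y^t\Gamma^{-1}\tilde y/2).$$

**Lemma 4.2.** *The stationary densities satisfy*
$$\pi_P(y)\le\big(\phi(z)+\phi(z-\mu)\big)\sum_{g,a\ge0}(8\eta)^g(8\sigma)^a\,\Phi_{g,a}(\tilde y) \tag{4.4}$$
*and, for all $g,a\ge0$,*
$$\pi_Q(y)\ge C_*^{-1}C^{-g-a}e^{-c_g}\,\phi(z)\,\Phi_{g,a}(\tilde y), \tag{4.5}$$
*where $c_g=\min\{\ell g,\;C(\ell+\lambda+\log k)\psi^*(g)\}$.*

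*Proof.* Under $P$, condition on the regime word since the last $R$. Suppose it has $g$ steps of type $G$ and $a$ of type $E$. After the steps $H$ are deleted, these two types have probabilities $4\eta$ and $4\sigma$. So the counts $(g,a)$ have probability at most $\binom{g+a}{g}(4\eta)^g(4\sigma)^a\le(8\eta)^g(8\sigma)^a$.

Given the word, $x$, $w$ and $z$ are independent Gaussians, and $z$ has mean $0$ or $\mu$. The vector $\tilde y$ is centered with covariance $\Sigma\succeq I$. For (4.4) it suffices to show that $\Sigma\preceq\Gamma$ for some $\Gamma\in\mathcal G(g,a)$.

The covariance of $x$ is diagonal. A step $G_i$ sets one variance to $1$ and the other to $4\operatorname{Var}(x_i)+1$. Any other step replaces each variance by at most a quarter of it plus one. By induction, one variance is at most $4/3$ and the other at most $(5\cdot4^g-1)/3\le2\cdot4^g$. The same induction bounds the variances of $u$, with $E$ and $a$ in place of $G$ and $g$.

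Let $j\le g$ be the length of the final run of steps $G$. Just before this run, $w$ has covariance $I+\rho^2f_0f_0^t$, with $f_0=(e_{i'},0)$ and $\rho^2\le2\cdot4^a$. Here $\rho=0$ unless the preceding step has type $E$. The run sends $f_0$ to $8^{-j}(e_{i'},j\mathbf e)$. The remaining noise has covariance at most $\sum_{t\ge0}4^{-t}I=\frac43I$. This proves (4.4).

For (4.5), fix $\Gamma\in\mathcal G(g,a)$ and $t$ instructions that send $0$ to $j\mathbf e$. Consider the following word of $Q$, ending at time zero:

1. one step $O$;
2. $t'=g+a+1+\lambda t$ steps of type $F$;
3. the $t$ instructions, with a step $G$ for $T_0$ and $M_l$ for $T_l$;
4. one step $J$.

Follow one coordinate of the $x$-noise and one of the $u$-noise from the step $O$. Choose the indices of $F$ and $G$ so that neither is annihilated, and choose the two coordinates so that they end in positions $i$ and $i'$. They arrive along $e_i$ and $f$, multiplied by at least $\frac34 2^{t'-\lambda t}=\frac32 2^{g+a}$. The independent noise of the last two steps adds $(1+\frac9{16})I\succeq\frac43I$. So the covariance of $\tilde y$ given this word dominates $\Gamma$.

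This covariance has norm at most $4^{t'+t+2}$, and the word has probability at least $\frac12\tau^{t'}(\eta/k)^t\eta$. Hence
$$\pi_Q(y)\ge C_*^{-1}C^{-g-a-\lambda t}(\eta/k)^t\,\phi(z)\exp(-\tilde y^t\Gamma^{-1}\tilde y/2).$$
Taking $t=\psi(j)$ gives the second term in $c_g$.

For the first term, use $T_0$ exactly $j$ times. No step $M_l$ occurs, so the argument holds with $3$ in place of $\lambda$ and $\eta$ in place of $\eta/k$. Since $j\le g$, this gives the term $\ell g$. ∎

Let $\kappa=\lceil2\gamma\max\mathcal I\rceil$.

**Proposition 4.3.** *For a suitable constant $\sigma$,*
$$\frac{D^n_\alpha(P\|Q)}n\le D^*_\alpha+\delta\Big(\ell\big(\gamma-\tfrac\alpha\beta\big)+C\Big)_++C(\ell+\lambda+\log k)\frac{\psi^*(\kappa\delta n)}n+o(1).$$
*In particular, $\overline D_\alpha<\infty$.*

*Proof.* Raise (4.4) to the power $\alpha$, using Jensen's inequality with weights $2^{-g-a-2}$. In the term $(g,a)$, use (4.5) with the same indices. The integral in $z$ converges, and
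$$\int\pi_P^\alpha\pi_Q^{-\beta}\,dz\le C_*\sum_{g,a}C^{g+a}\eta^{\alpha g}\sigma^{\alpha a}e^{\beta c_g}\,\Phi_{g,a}(\tilde y).$$
Each $\Gamma\in\mathcal G(g,a)$ has determinant at most $C^{g+a+1}$, and its $x$-block is at most $4^{g+1}I$. So
$$\int\Phi_{g,a}\,d\tilde y\le C^{g+a+1},\qquad\int\Phi_{g,a}V\,d\tilde y\le C_*C^{g+a}\eta^{-\beta\gamma g}.$$
In (2.2), apply Lemma 4.1 when $g\le\delta n$ and (4.1) otherwise. We obtain
$$e^{\beta D^n_\alpha(P\|Q)}\le e^{\beta nD^*_\alpha+o(n)}\sum_{g,a}(C_1\sigma^\alpha)^a(C_1\eta^\alpha)^ge^{\beta c_g}\eta^{-\beta\gamma\min(g,\delta n)}.$$
Fix a rational $\sigma\le\min\{\tau,1/(2C_1)\}$. The sum over $a$ is then at most $2$. Since $\ell$ is large, $C_1\eta\le\eta^{1/2}\le1/2$.

For $g>\kappa\delta n$, use $c_g\le\ell g$. The term is at most $\eta^{g/2-\beta\gamma\delta n}\le\eta^{(g-\kappa\delta n)/2}$, and these terms sum to at most one.

For $g\le\kappa\delta n$, use $c_g\le C(\ell+\lambda+\log k)\psi^*(\kappa\delta n)$ and
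$$(C_1\eta^\alpha)^g\eta^{-\beta\gamma\min(g,\delta n)}\le\max\{1,C_1\eta^{\alpha-\beta\gamma}\}^{\delta n}.$$
There are $O(n)$ such terms. Taking logarithms proves the bound. ∎

### D. The lower bound

**Proposition 4.4.** *For all large $n$,*
$$\frac{D^n_\alpha(P\|Q)}n\ge\delta\ell\big(\gamma-\tfrac\alpha\beta\big)+\ell\,\frac{\psi((\delta+1)n)}n-C(\delta+\ell).$$

*Proof.* Put $L=(\delta+1)n$. Let $\mathcal A_0$ be the event that $Y_0$ satisfies
$$|x|\ge2^L,\qquad|u_1|\ge2^{L-1},\qquad|v-Lu_1\mathbf e|\le L^2.$$

Under $P$, consider the word consisting of $R$, then $4L$ alternating steps $E$ that end in position $1$, then $L$ alternating steps $G$. It has probability at least $\frac14\sigma^{4L}\eta^L$. Given this word, one coordinate of $x$ has variance at least $4^L$. Independently of $x$,
$$w=\rho\,\zeta\,(e_1,L\mathbf e)+w',$$
where $\rho\ge2^L$, $\zeta$ is standard Gaussian, and $w'$ is an independent centered Gaussian with covariance at most $\frac43I$. For large $L$, the conditions $|x|\ge2^L$, $|\zeta|\ge1$ and $|w'|\le L/2$ imply $\mathcal A_0$. Hence
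$$P(\mathcal A_0)\ge C^{-L}\eta^L. \tag{4.6}$$

Under $Q$, let $t$ be the length of the final run of steps of types $G$, $J$, $M$. Then $Q(t\ge\psi(L))=(4\eta)^{\psi(L)}$. Just before the run, $w$ is a random multiple of some $(e_i,0)$ plus fresh noise. So at time zero
$$w=\zeta'(e_i,\xi)+w',$$
where $\zeta'$ is a scalar and $\xi$ is the image of $0$ under at most $t$ instructions. The $w$-blocks in the run have norm at most $3/4$. Given the regimes, $w'$ is therefore a centered Gaussian with covariance at most $3I$.

Suppose that $t<\psi(L)$, $|w'|\le L$ and $|u_1|\ge2^{L-1}$. Then $i=1$ and $|\zeta'|\ge2^{L-1}-L$. Also $|\xi-L\mathbf e|\ge1$, because these are distinct integer vectors. For large $L$,
$$|v-Lu_1\mathbf e|\ge2^{L-1}-L-(L+1)L>L^2,$$
so $\mathcal A_0$ fails. It follows that
$$Q(\mathcal A_0)\le(4\eta)^{\psi(L)}+Ce^{-L^2/12}\le2(4\eta)^{\psi(L)}. \tag{4.7}$$

Write $x(t)$ for the $x$-part of $Y_t$. Let $\mathcal A$ be the event that $\mathcal A_0$ holds and that $|x(t)-2^{-\delta}x(t-1)|\le1$ for $1\le t\le n$. Under $P$, regime $H$ gives each of these steps conditional probability at least $1/6$.

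On $\mathcal A$ we have $|x(t)|\ge2^{L-\delta t}-2\ge2^n-2$ for $t\le n$. No $x$-block other than that of $H$ has the eigenvalue $2^{-\delta}$. Any other regime therefore needs noise of size at least $2^n/C_*$ to make such a step. So for large $n$, each step has conditional probability at most $2\eta^{\gamma\delta}$ under $Q$. Thus
$$P(\mathcal A)\ge6^{-n}P(\mathcal A_0),\qquad Q(\mathcal A)\le(2\eta^{\gamma\delta})^nQ(\mathcal A_0).$$
Insert these bounds, (4.6) and (4.7) into (2.1), and use $\psi(L)\le L$. ∎

### E. Proof of Theorem 3.4

Let $m=2$, so that $d=7$, and let $B\ge3$ be an integer. Besides $T_0$, take the $k=B+2$ instructions that send $(\xi_1,\xi_2)$ to
$$(\xi_1,1),\qquad(\xi_1,B^2\xi_2),\qquad(i\xi_2,0)\quad(1\le i\le B). \tag{4.8}$$

The point $iB^{2l}\mathbf e$ is reached in $l+2$ steps. Adding increments gives $\psi^*(B^{2l+1})\le l+2+B^{2l}$. Along $n=\lfloor B^{2l+1}/(\kappa\delta)\rfloor$ we therefore have $\psi^*(\kappa\delta n)/n\le\kappa\delta/B+o(1)$.

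Both $\lambda$ and $\log k$ grow logarithmically in $B$. Once $\delta$ and $\ell$ are fixed, we can choose $B$ so that
$$C(\ell+\lambda+\log k)\kappa\delta/B\le1. \tag{4.9}$$
Proposition 4.3 and Lemma 4.1 then give
$$\underline D_\alpha\le C\ell+1+\delta\Big(\ell\big(\gamma-\tfrac\alpha\beta\big)+C\Big)_+. \tag{4.10}$$

On the other hand, $\xi_2$ is always zero or a power of $B^2$. So the last kind of instruction in (4.8) never puts $\xi_1$ strictly between $B^{2l+1}$ and $B^{2l+2}$. The only other instruction that changes $\xi_1$ is $T_0$. Hence
$$\psi(L)\ge L-B^{2l+1}\ge L/2\qquad\text{for }2B^{2l+1}\le L<B^{2l+2}.$$
For large $l$ this range contains a multiple of $\delta+1$. Proposition 4.4 gives
$$\overline D_\alpha\ge\delta\ell\big(\gamma-\tfrac\alpha\beta+\tfrac12\big)-C(\delta+\ell). \tag{4.11}$$

For (i), take an integer $\gamma\ge\max_{\mathcal I}\alpha/\beta$. Then $\overline D_\alpha-\underline D_\alpha\ge\delta\ell/2-C(\delta+\ell)$ throughout $\mathcal I$. This exceeds $\Lambda$ when $\delta$ and $\ell$ are large.

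For (ii), take $\mathcal I=\{\alpha\}$ and a rational $\gamma\ge1$ with $\alpha/\beta-\frac14\le\gamma<\alpha/\beta$. Choose $\ell\ge8C$ so large that the positive part in (4.10) vanishes, and put $b=C\ell+1$. Then $\underline D_\alpha\le b$. By (4.11), $\overline D_\alpha\ge\delta\ell/8-C\ell$, which is at least $\Lambda b$ for large $\delta$. ∎

## V. Computational Issues

A pair satisfying Condition S is described by finitely many rational numbers, so it can be given to an algorithm. A finite set of square matrices is *mortal* if some product of its members, with repetitions allowed, is zero. Paterson (1970) proved that mortality of finite sets of $3\times3$ integer matrices is undecidable.

**Theorem 5.1.** *Fix $\alpha>1$, $r\ge2$ and $\Lambda>1$. There is $b\ge1$ with the following property. Consider pairs on $\mathbf R^{16}$ that satisfy Condition S and have $\overline D_\alpha<\infty$, and the three cases*

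*(a) $\underline D_\alpha=\overline D_\alpha\le b$;*

*(b) $\underline D_\alpha\ge\Lambda b$;*

*(c) $\underline D_\alpha\le b$ and $\overline D_\alpha\ge\Lambda b$.*

*No algorithm distinguishes (a) from (b), and no algorithm distinguishes (a) from (c). In particular, for these pairs it is undecidable whether the rate exists, and neither $\underline D_\alpha$ nor $\overline D_\alpha$ can be computed within any constant factor.*

*Proof.* Take $m=11$, and choose $\gamma,\ell,\delta,b$ as in the proof of Theorem 3.4(ii). These numbers, together with $\sigma$ and $\mu$, do not depend on the instruction set.

Write a point of $\mathbf Z^{11}$ as $(\xi_1,\xi_2,\Xi)$, where $\Xi$ is a $3\times3$ integer matrix. Given $3\times3$ integer matrices $U_1,\dots,U_N$, take $T_0$ and the instructions that send this point to
$$(2\xi_1,\xi_2,I),\qquad(\xi_1,\xi_2,U_j\Xi)\quad(1\le j\le N). \tag{5.1}$$
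The resulting pair is computable from the $U_j$.

Suppose the set is mortal. Doubling and incrementing reach $\xi_1=L$ in $O(\log L)$ steps, and a fixed zero product then clears $\Xi$. So $\psi^*(L)=O(\log L)$. Proposition 4.3 and (2.3) show that the rate exists and equals $D^*_\alpha\le b$. This is case (a).

Suppose the set is not mortal. Once the doubling instruction has been used, $\Xi$ is nonzero forever. So no composition that reaches $L\mathbf e$ uses it, and $\psi(L)=L$. Proposition 4.4 gives case (b).

For the second assertion, add the instructions (4.8), acting trivially on $\Xi$. An integer $B$ satisfying (4.9) can be computed from the $U_j$. A mortal set still gives case (a). For a set that is not mortal, $\psi$ is the function of Section IV-E, and (4.10) and (4.11) give case (c).

Finally, an approximation of either rate within a factor $\Lambda'$ would distinguish (a) from (b) when $\Lambda>(\Lambda')^2$. ∎

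**Remark 5.2.** We do not prove that the rate exists in case (b). So the theorem does not exclude a procedure that approximates the rate when it exists and behaves arbitrarily on other inputs. It also says nothing about the scalar two-regime models computed in Fuh et al. (2021). It does show that no extension of their method can have a guaranteed accuracy for the upper or lower rate on all pairs satisfying Condition S.

## VI. Conclusion

For Gaussian Markov switching models with positive initial distributions, the Rényi divergence rate always exists below order one. Above order one, with an irreducible first regime chain, it exists from almost every initial observation. Averaging over the stationary laws can destroy this limit, because their tails can record the lengths of computations. The limit can then fail under Condition S, and its existence is undecidable.

Three questions remain. We do not know the least dimension in which convergence can fail, or whether it can fail for scalar models. Our regimes are stable one at a time but not jointly, so the case where all matrices contract a common norm is not settled here. It is also open whether the conditional rate $D^*_\alpha$ is computable.

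## References

Baxter, J. R., N. C. Jain, and S. R. S. Varadhan (1991). Some familiar examples for which the large deviation principle does not hold. *Communications on Pure and Applied Mathematics* 44, 911–923.

Bryc, W. and A. Dembo (1996). Large deviations and strong mixing. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 32, 549–569.

Bryc, W. and W. Smolenski (1993). On the convergence of averages of mixing sequences. *Journal of Theoretical Probability* 6(3).

Cuneo, N., V. Jakšić, C.-A. Pillet, and A. Shirikyan (2019). Large deviations and fluctuation theorem for selectively decoupled measures on shift spaces. *Reviews in Mathematical Physics* 31. arXiv:1712.09038.

Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Francq, C. and J.-M. Zakoïan (2001). Stationarity of multivariate Markov-switching ARMA models. *Journal of Econometrics* 102, 339–364.

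Fuh, C.-D., S.-C. Fuh, Y.-C. Liu, and C.-J. Wang (2021). Rényi divergence in general hidden Markov models. arXiv:2106.01645.

Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica* 57, 357–384.

Kiefer, S. (2018). On computing the total variation distance of hidden Markov models. arXiv:1804.06170.

Paterson, M. S. (1970). Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics* 49, 105–107.

Peres, Y. (1988). A combinatorial application of the maximal ergodic theorem. *Bulletin of the London Mathematical Society* 20, 248–252.

Rached, Z., F. Alajaji, and L. L. Campbell (2001). Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Transactions on Information Theory* 47, 1553–1561.

Tsitsiklis, J. N. and V. D. Blondel (1997). The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Mathematics of Control, Signals, and Systems* 10, 31–40.

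van Erven, T. and P. Harremoës (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60, 3797–3820.

Wu, C., Y. Li, L. Xu, and G. Han (2022). Rényi entropy rate of stationary ergodic processes. arXiv:2207.07554.
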